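\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ej}{\mathbf{e}_j}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CH}{\textit{CH}}
\newcommand{\MB}{\textit{MB}}

\title{Learning Linear Causal Mechanisms at the Minimax Rate\\ from One Random Change of Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples are needed to learn the structural equation of a target variable in an acyclic linear Gaussian model whose noise variances differ across environments. We assume that the variance ratios are bounded, that the ratio of the target is drawn from a bounded density independently of the other parameters, and that the target is not almost a linear function of the other variables. We need no faithfulness, no minimum edge strength and no gap between ratios. With $p$ variables and $n\ge p$ samples from each of two environments, the minimax risk for truncated squared prediction error is of order $\sqrt{p/n}$. With four or more environments it is of order $p/n$, as if the causal order were known, and three give this rate up to a logarithm. A closed-form estimator attains these bounds. If the covariance has bounded condition number and the Markov blanket of the target has size $s$, a polynomial-time algorithm reaches any fixed accuracy from $O(s\log(ep/s))$ samples in two environments, which is optimal. This algorithm also tolerates invariant hidden confounding of bounded covariance, given a baseline environment to which the other two add noise at every variable.
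\end{abstract}

\section{Introduction}
\label{sec:intro}

Observational data determine a causal graph only up to Markov equivalence, and even this information is fragile. A conditional independence test cannot tell a missing edge from two paths that nearly cancel. As a result, causal effects cannot be estimated with uniform consistency when the graph is unknown \cite{robins}. The usual remedy, strong faithfulness, excludes a large share of the parameter values \cite{uhler}.

Ghassami, Salehkaleybar, Kiyavash and Zhang \cite{ghassami17} proposed to draw on several environments that share their structural equations and differ in their noise distributions. In a linear model, the regression of a variable on its causes is then invariant, and the reverse regression typically is not. Their Regression Stability Assumption discards a set of variances of measure zero. It does not say what happens near that set, and both of their algorithms start from conditional independence tests. This leaves open whether changing environments remove the fragility of causal discovery, or only add a second fragile assumption to the first. We show that a single randomly changed variance removes it for the variable concerned, and we determine the number of samples required.

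Two small models show the idea. Let $X_1=N_1$ and $X_2=bX_1+N_2$, with unit noise variances in one environment and variances $r_1,r_2$ in the other. Suppose we want the equation of $X_1$. A candidate residual $X_1-xX_2$ equals $(1-xb)N_1-xN_2$. Its covariances with both variables are multiplied by $r_1$ in the second environment exactly when $x(r_2-r_1)=0$. With $n$ samples and moderate $b$, the edge can be oriented once $|b||r_1-r_2|$ exceeds about $n^{-1/2}$, and a wrong orientation costs about $b^2$ in squared error. If $r_1$ is random, the chance of this is at most about $1/(|b|\sqrt n)$. Weak edges are thus cheap to reverse, and strong edges are rarely reversed.

Now add many isolated variables whose variance ratios are close to $r_1$. Adding any of them to the residual leaves it nearly invariant, so the noises can no longer be separated by their ratios. However, each addition increases the variance of the residual, and least squares rejects it. We will see that in every acyclic model, only a near tie with a \emph{child} of the target can bias least squares. When the total weight of the children is bounded, a random ratio is rarely close to much of that weight, however large the graph is.

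\textbf{Related Work.}
Identification from changing variances is classical in source separation \cite{pham} and econometrics \cite{rigobon}. In causal discovery it underlies backShift \cite{backshift} and the methods of \cite{ghassami17,ghassami18}. Gamella et al.\ \cite{gamella} characterize the equivalence class of the linear Gaussian model. They prove consistency of a penalized likelihood under conditions that include faithfulness and distinct ratios for the changed variables, and they search over graphs greedily. Three environments identify the graph for nonlinear invertible mechanisms under conditions on the noise \cite{montagna,montagna26}. These are population or large-sample statements.

Invariant prediction \cite{peters}, the causal Dantzig \cite{dantzig} and invariant least squares \cite{fan} have finite-sample theory. They require the noise of the target to be left unchanged, and they obtain identification from sufficient changes elsewhere. For unrestricted changes, deciding whether an invariant set exists is NP-hard \cite{gu}. In one environment, optimal sample sizes are known when the noise variances are equal and the edge weights are bounded below \cite{gao}.

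The closest statistical work is that of Bi et al.\ \cite{bi}, who consider a general mixing matrix and separated variance ratios. They show that separating $p$ sources takes order $p^2$ samples with two environments, $p\log p$ with three, and $p$ with four or more. Our first algorithm uses a sum of squared matrix pencils, a device from \cite{cerjan} that they analyze. Our three regimes come from the same integral of an inverse squared distance as theirs. What is new here is that acyclicity supplies the ratio of the target and a rule for breaking ties. We therefore need no separation, and two environments need only order $p$ samples. This agrees with their lower bound, where the mixing matrix may be chosen after all variances are known.

Randomizing one parameter of a worst-case instance is the approach of smoothed analysis \cite{spielman}, and our averaging step is an elementary form of spectral averaging \cite{simon}. Our second algorithm builds on the Dantzig selector \cite{candes,clime} and its causal version \cite{dantzig}.

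\textbf{Contribution.}
We consider acyclic linear Gaussian models with bounded variance ratios, in which the ratio of the target is random (Section \ref{sec:model}). For a target with bounded variance inflation factor, we find the minimax rate for its equation, uniformly over graphs and coefficients (Section \ref{sec:dense}). It is $\sqrt{p/n}$ for two environments and $p/n$ for four or more. For three, our bounds differ by a logarithm. For well-conditioned models, we give a polynomial-time algorithm with the optimal sample size $s\log(ep/s)$ at fixed accuracy, where $s$ bounds the Markov blanket of the target (Section \ref{sec:sparse}). The rest of the graph may be dense. In that setting we also obtain uniformly consistent estimates of causal effects, and an extension to invariant hidden confounders given a baseline environment (Section \ref{sec:consequences}). We know of no earlier guarantee for this model that is uniform in the coefficients and holds without a gap between the variance ratios.

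\section{Residual Invariance under a Random Change}
\label{sec:model}

There are $p\ge2$ variables and $m+1$ environments $E_0,\dots,E_m$, with $m\ge 1$. In environment $E_i$,
\begin{equation}
\mathbf X=B\mathbf X+\mathbf N,\qquad \mathbf N\sim\mathcal N(0,D_i),
\label{eq:sem}
\end{equation}
where $D_i$ is diagonal and positive definite. The directed graph with an edge $l\to k$ whenever $B_{kl}\ne0$ is acyclic and unknown. The covariance is $\Sigma_i=AD_iA^T$, where $A=(I-B)^{-1}$ is the matrix of total effects. We observe $n$ independent samples from each environment, independently across environments. The matrix $\hat\Sigma_i$ is the average of $\mathbf X\mathbf X^T$ over the samples from $E_i$.

Let $\sigma_k^2=[D_0]_{kk}$ and $r_k^{(i)}=[D_i]_{kk}/\sigma_k^2$. We call $r_k=(r_k^{(1)},\dots,r_k^{(m)})$ the \emph{ratio} of $X_k$. Throughout, all ratios lie in $Q=[1/\tau,\tau]^m$ for a fixed $\tau>1$. An unchanged variable has $r_k=\one$. We fix a target $X_j$, denote the indices of its children by $\CH$, and put $\Delta_k=\|r_k-r_j\|$. Unmarked norms are Euclidean or operator norms, and $\ej$ is a coordinate vector.

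\begin{definition}
The \emph{equation} of the target is $w=(I-B)^T\ej$, so that $w^T\mathbf X=N_j$. The \emph{loss} of an estimate $v$ with $v_j=1$ is
\[
\cL(v)=(v-w)^T\Sigma_0(v-w)/\sigma_j^2 .
\]
\end{definition}
This is the mean squared difference between the estimated and the true mechanism of $X_j$, relative to its noise variance. It is not an excess risk of prediction from all variables: using a child as a regressor is penalized, even though it improves the fit.

\begin{definition}
The \emph{variance inflation factor} of the target is $\kappa_j=[\Sigma_0]_{jj}[\Sigma_0^{-1}]_{jj}$. The \emph{weight} of a child $k\in\CH$ is $\ell_k=-B_{kj}\sigma_j/\sigma_k$. We set $\ell_j=1$, and $\ell_k=0$ for all remaining $k$.
\end{definition}
Thus $1/\kappa_j$ is the share of the variance of $X_j$ that is left after regressing it on all other variables in $E_0$. A bound on $\kappa_j$ is a condition on an observed distribution, and is weaker than a bound on the condition number of $\Sigma_0$.

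Instead of searching for a set of regressors with invariant coefficients, we look for a residual whose covariances with all variables change by one common factor.

\begin{lemma}
\label{lem:population}
In every model of the form \eqref{eq:sem}:
\begin{enumerate}
\item[(a)] $\|\ell\|^2\le\kappa_j$, and $r_j^{(i)}=[\Sigma_i\Sigma_0^{-1}]_{jj}$ for every $i$.
\item[(b)] If $\Delta_k>0$ for all $k\in\CH$, then $w$ is the unique solution of
\begin{equation}
\text{minimize } v^T\Sigma_0v\quad\text{subject to}\quad v_j=1,\quad \Sigma_iv=r_j^{(i)}\Sigma_0v\quad(1\le i\le m).
\label{eq:population}
\end{equation}
\end{enumerate}
\end{lemma}
See Appendix \ref{app:population} for the proof.

\begin{example}
Let $X_1=N_1$, $X_2=X_1+N_2$ and $X_3=X_2-X_1+N_3$. Then $X_1$ and $X_3$ are independent in every environment, and conditional independence tests wrongly report $X_1\to X_2\leftarrow X_3$. With target $X_2$, program \eqref{eq:population} returns the true equation whenever $r_2\neq r_3$.
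\end{example}

The next assumption is a quantitative counterpart of the stability assumption of \cite{ghassami17}. It concerns the target alone.

\begin{assumption}[Random Change Assumption]
\label{ass:random}
First $B$, $D_0$ and the ratios $r_k$, $k\ne j$, are fixed arbitrarily. Then $r_j$ is drawn from a density on $Q$ that is bounded by $\rho$.
\end{assumption}
The algorithms are not told any of the ratios. The other variables may be unchanged or tied with one another. If all ratios are independent with densities bounded by $\rho$, then the assumption holds for every choice of target, conditionally on the other ratios. For $0<\eta\le1$, define
\[
\Phi_1(\eta)=\eta,\qquad \Phi_2(\eta)=\eta^2\log(e/\eta),\qquad \Phi_m(\eta)=\eta^2\quad(m\ge3).
\]
Integration in polar coordinates shows that under Assumption \ref{ass:random}, for every $k\ne j$,
\begin{equation}
\E\,\frac{\eta^2}{\eta^2+\Delta_k^2}\le\rho\int_{\|x\|\le\sqrt m\tau}\frac{\eta^2\,dx}{\eta^2+\|x\|^2}\le C(m,\tau)\,\rho\,\Phi_m(\eta).
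\label{eq:average}
\end{equation}

\begin{definition}
For a class $\mathcal M$ of values of $(B,D_0,(r_k)_{k\ne j})$, the \emph{minimax risk} is
\[
\mathcal R(\mathcal M)=\inf_{\hat w}\sup_{\mathcal M}\E\min\{\cL(\hat w),1\}.
\]
The expectation is over the samples and over $r_j$ uniform on $Q$, and the infimum is over all estimators with $\hat w_j=1$.
\end{definition}

\section{Existence of Minimax Algorithms}
\label{sec:dense}

In this section the graph is arbitrary and $n\ge p$. Algorithm \ref{alg:ridge} replaces the invariance constraints in \eqref{eq:population} by a quadratic penalty. Its output minimizes $v^TFv$ subject to $v_j=1$. It has no tuning parameter, is equivariant under rescaling of the variables, and takes $O(mnp^2)$ operations.

\begin{algorithm}[h]
\caption{The Ridge Algorithm}
\label{alg:ridge}
\begin{algorithmic}
\STATE {\bf Input:} Sample covariances $\hat\Sigma_0,\dots,\hat\Sigma_m$, sample size $n$, target $j$.
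\FOR{$i=1,\dots,m$}
\STATE $\hat r^{(i)}=[\hat\Sigma_i\hat\Sigma_0^{-1}]_{jj}$.
\ENDFOR
\STATE $F=\sum_{i=1}^m(\hat\Sigma_i-\hat r^{(i)}\hat\Sigma_0)\hat\Sigma_0^{-1}(\hat\Sigma_i-\hat r^{(i)}\hat\Sigma_0)+(p/n)\hat\Sigma_0$.
\STATE {\bf Output:} $\hat w=F^{-1}\ej/[F^{-1}]_{jj}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:dense}
Let $n\ge p$ and $\kappa\ge2$, and let $\mathcal M_\kappa$ be the class of all models with $\kappa_j\le\kappa$.
\begin{enumerate}
\item[(a)] Under Assumption \ref{ass:random}, on $\mathcal M_\kappa$, Algorithm \ref{alg:ridge} satisfies
\[
\E\min\{\cL(\hat w),1\}\le C\rho\cdot\begin{cases}\sqrt{p/n},&m=1,\\ (p/n)\log(en/p),&m=2,\\ p/n,&m\ge3.\end{cases}
\]
\item[(b)] $\mathcal R(\mathcal M_\kappa)\ge c\sqrt{p/n}$ if $m=1$, and $\mathcal R(\mathcal M_\kappa)\ge c\,p/n$ for every $m$.
\end{enumerate}
Here $c>0$ depends only on $m$ and $\tau$, and $C$ depends only on $m$, $\tau$ and, polynomially, on $\kappa$.
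\end{theorem}

The rate $p/n$ is the worst-case rate of least squares when the causal order is known. So two environments reach any fixed accuracy with the same order of samples as an oracle that knows the order. Four environments match its rate, and two cannot. The theorem follows from two bounds that hold for fixed ratios.

\begin{lemma}
\label{lem:oracle}
Let $n\ge p$ and $\delta=\sqrt{p/n}$. For all fixed values of the parameters, including $r_j$, Algorithm \ref{alg:ridge} satisfies
\[
\E\min\{\cL(\hat w),1\}\le C(m,\tau)\,\kappa_j^{q}\sum_{k\ne j}\Big(\frac1p+\ell_k^2\Big)\frac{\delta^2}{\delta^2+\Delta_k^2},
\]
where $q$ is an absolute constant.
\end{lemma}
See Appendix \ref{app:oracle} for the proof. A variable tied with the target contributes its squared weight if it is a child, plus a term $1/p$. The smallest gap does not appear by itself, and neither do the gaps between other pairs of variables.

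For the lower bound, let $\MB$ consist of the indices of the target, its parents, its children and their parents.

\begin{lemma}
\label{lem:lower}
Let $2\le s\le p$ and $0<\beta^2\le1/(s-1)$. There is a finite family of models, not depending on $r_j$, with $r_k=\one$ for all $k\neq j$, $\kappa_j\le2$, $|\MB|\le s$, and the spectrum of $\Sigma_0$ in $[1/3,3]$, that has the following property. Whenever $n\tau\beta^2\|r_j-\one\|^2\le1$, the average of $\E\min\{\cL(\hat w),1\}$ over the family is at least $(s-1)\beta^2/64$ for every estimator, even one that knows $r_j$ and $\Sigma_0$.
\end{lemma}
See Appendix \ref{app:lower} for the proof.

\begin{proof}[Proof of Theorem \ref{thm:dense}]
For (a), average Lemma \ref{lem:oracle} over $r_j$ using \eqref{eq:average}. The weights do not depend on $r_j$, and $\sum_{k\ne j}(1/p+\ell_k^2)\le\kappa$ by Lemma \ref{lem:population}.

For (b), use Lemma \ref{lem:lower} with $s=p$. If $m=1$, take $\beta^2=1/(p-1)$. The condition on $r_j$ then holds with probability at least $c\sqrt{p/n}$, and on this event the risk is at least $1/64$. For any $m$, take $\beta^2=1/(nm\tau^3)$. The condition then holds for all $r_j\in Q$.
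\end{proof}

The next two examples explain why we restrict both the ratio and the variance inflation factor.

\begin{example}
Suppose only the target changes, and $\Delta=\|r_j-\one\|$ is fixed. Apply Lemma \ref{lem:oracle}, and Lemma \ref{lem:lower} with $s=p$ and $\beta^2=\min\{1/(p-1),1/(n\tau\Delta^2)\}$. They show that the worst-case risk of the best estimator is of order $\min\{1,p/(n\Delta^2)\}$, and that Algorithm \ref{alg:ridge} attains it for every $\Delta$. In particular, assuming only $\Delta>0$ gives no uniform consistency.
\end{example}

\begin{example}
Let $U$ be standard Gaussian in $E_0$, with $X_1=U_1$ and $X_2=bU_1+U_2$, and let $j=1$. Draw $t,t'$ independently and uniformly from $Q$. Compare $X_1\to X_2$, with ratios $(r_1,r_2)=(t,t')$, to $X_2\to X_1$, with ratios $(t',t)$ and the same $\Sigma_0$. In $E_i$ the covariance of $U$ is $t_i'I+(t_i-t_i')gg^T$. Here $g=(1,0)^T$ in the first model and $g=(b,1)^T/\sqrt{1+b^2}$ in the second. The two laws merge as $b\to\infty$. The coefficients of $X_2$ in the mechanism of $X_1$ are $0$ and $b/(1+b^2)$, so for $b\ge1$ every estimate has loss at least $1/8$ in one of the models. Hence, without a bound on $\kappa_j$, the minimax risk does not tend to zero.
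\end{example}

\section{SRI Algorithm}
\label{sec:sparse}

Algorithm \ref{alg:ridge} needs at least $p$ samples. We now present the \emph{Sparse Residual Invariance} (SRI) algorithm, whose sample size is governed by the Markov blanket of the target.

\begin{assumption}
\label{ass:sparse}
$|\MB|\le s$, where $2\le s\le p$, and the spectrum of $\Sigma_0$ lies in $[1/\Lambda,\Lambda]$.
\end{assumption}

For a vector $v$, let $\|v\|_{(s)}$ be the Euclidean norm of its $s$ entries of largest magnitude, and let $\|v\|_\sharp=\|v\|+\|v\|_1/\sqrt s$. For a matrix $M$, let $\|M\|_{(s)}$ be the maximum of $u^TMv$ over $s$-sparse unit vectors $u,v$.

Algorithm \ref{alg:sri} accepts any symmetric estimates $\Gamma_i$ of $\Sigma_i$. The first stage estimates the ratio of the target through Lemma \ref{lem:population}(a). The second stage performs least squares over approximately sparse, approximately invariant residuals. If either stage is infeasible, the output is $\ej$.

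\begin{algorithm}[h]
\caption{SRI Algorithm}
\label{alg:sri}
\begin{algorithmic}
\STATE {\bf Input:} Symmetric matrices $\Gamma_0,\dots,\Gamma_m$, target $j$, bounds $s,\Lambda,\tau$, tolerance $\epsilon$.
\STATE {\bf Stage 1:} Let $\hat\omega$ minimize $\|\omega\|_1$ subject to $\|\Gamma_0\omega-\ej\|_{(s)}\le\Lambda\epsilon$.
\STATE Set $\hat r^{(i)}=\ej^T\Gamma_i\hat\omega$ for $i=1,\dots,m$.
\STATE {\bf Stage 2:} With $\lambda=40\tau\Lambda^5\epsilon$, let
\STATE \qquad $\mathcal C=\{v:\ v_j=1,\ \|v\|_\sharp\le2\Lambda,\ \|(\Gamma_i-\hat r^{(i)}\Gamma_0)v\|_{(s)}\le\lambda\text{ for }i=1,\dots,m\}$.
\STATE Find $\hat w\in\mathcal C$ with $\hat w^T\Gamma_0(\hat w-v)\le\epsilon$ for all $v\in\mathcal C$.
\STATE {\bf Output:} $\hat w$.
\end{algorithmic}
\end{algorithm}

In this section and the next, $C$ depends only on $m,\tau,\Lambda,\rho$.

\begin{lemma}
\label{lem:stable}
Let Assumption \ref{ass:sparse} hold and $0<\epsilon\le1/(18\Lambda)$. There is a number $\bar\cL$, depending only on the model parameters and $\epsilon$, such that $\cL(\hat w)\le\bar\cL$ for every input with $\max_i\|\Gamma_i-\Sigma_i\|_{(s)}\le\epsilon$. Under Assumption \ref{ass:random},
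\[
\E\bar\cL\le C\min\{\epsilon^{2/3},\ \sqrt s\,\epsilon\log(e/\epsilon)\}.
\]
\end{lemma}
See Appendix \ref{app:stable} for the proof. The errors in the input may be chosen by an adversary who knows $r_j$, and the first bound depends on neither $p$ nor $s$.

\begin{theorem}
\label{thm:sparse}
Let $\psi=(s\log(ep/s)+\log n)/n\le1$.
\begin{enumerate}
\item[(a)] Run Algorithm \ref{alg:sri} with $\Gamma_i=\hat\Sigma_i$ and $\epsilon=C_0\tau\Lambda\sqrt\psi$, where $C_0$ is a large absolute constant. Under Assumptions \ref{ass:random} and \ref{ass:sparse},
\[
\E\min\{\cL(\hat w),1\}\le C\min\{\psi^{1/3},\ \sqrt{s\psi}\log(e/\psi)\}.
\]
\item[(b)] Let $\Lambda\ge3$, and let $\mathcal M$ be the class defined by Assumption \ref{ass:sparse}. For every $n$,
\[
\mathcal R(\mathcal M)\ge c\min\{1,\ s\log(ep/s)/n\},
\]
where $c=c(m,\tau)>0$. If $m=1$, then also $\mathcal R(\mathcal M)\ge c\min\{1,\sqrt{s/n}\}$.
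\end{enumerate}
\end{theorem}
See Appendix \ref{app:sparse} for the proof.

\textbf{Analysis of the Algorithm.}
For any fixed, sufficiently small accuracy, Theorem \ref{thm:sparse} shows that order $s\log(ep/s)$ samples are necessary and sufficient, already with two environments. For $m=1$ and bounded $s$, it also gives the optimal rate $n^{-1/2}$ up to factors logarithmic in $p$ and $n$.

The constraints of both stages are convex and have descriptions of polynomial size. Indeed, $\|y\|_{(s)}^2=\min_{t\ge0}\{st+\sum_k(y_k^2-t)_+\}$. If $\Gamma_0$ is positive semidefinite, as a sample covariance is, then a minimizer of $v^T\Gamma_0v$ over $\mathcal C$ solves Stage 2. The algorithm then consists of two convex programs. For indefinite $\Gamma_0$ with $\|\Gamma_0-\Sigma_0\|_{(s)}\le\epsilon\le1/(18\Lambda)$, Stage 2 takes $O(\Lambda^6/\epsilon^2)$ linear minimizations over $\mathcal C$, as shown in Appendix \ref{app:stable}.

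\section{Causal Effects, Parent Sets and Hidden Confounders}
\label{sec:consequences}

The direct effects on the target are estimated by $\hat B_{jk}=-\hat w_k$ for $k\ne j$. The total effects of the target are estimated by $\hat A_{kj}=[\Gamma_0\hat w]_k/[\Gamma_0\hat w]_j$, clipped to $[-\Lambda,\Lambda]$ and set to zero if the denominator vanishes.

\begin{corollary}
\label{cor:effects}
In the setting of Theorem \ref{thm:sparse}(a),
\[
\E\min\Big\{\sum_{k\ne j}(\hat B_{jk}-B_{jk})^2,\,1\Big\}\le C\psi^{1/3},\qquad
\E\max_k(\hat A_{kj}-A_{kj})^2\le C\psi^{1/3}.
\]
If also every nonzero $|B_{jk}|$ is at least $b\in(0,1]$, then $\{k\ne j:|\hat B_{jk}|>b/2\}$ is the parent set of $X_j$ with probability at least $1-C\psi^{1/3}/b^2$.
\end{corollary}

Thus, once the ratio of the target is random, its causal effects can be estimated uniformly over this class of graphs and coefficients, with $p$ far larger than $n$. If the hypotheses of the last statement hold for every target, the expected fraction of variables with a wrong parent set is at most $C\psi^{1/3}/b^2$.

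For hidden confounders we use the shift model of \cite{backshift}, with an acyclic graph. There is an additional baseline environment $E_*$ in which $\mathbf X=B\mathbf X+\mathbf H$. The vector $\mathbf H$ is centered Gaussian with an arbitrary covariance. In $E_0,\dots,E_m$,
\[
\mathbf X=B\mathbf X+\mathbf H+\mathbf N,
\]
where $\mathbf H$ has the same law as in $E_*$, and $\mathbf N\sim\mathcal N(0,D_i)$ is independent of $\mathbf H$. We keep the notation $\Sigma_i=AD_iA^T$ for the added covariance. The loss and the assumptions refer to these matrices, and $\MB$ refers to the directed edges only.

\begin{corollary}
\label{cor:hidden}
In this model, let Assumptions \ref{ass:random} and \ref{ass:sparse} hold, and let the covariance of $\mathbf X$ in $E_*$ have norm at most $\Lambda$. Take $n$ samples from each environment. Run Algorithm \ref{alg:sri} with $\epsilon=3C_0\tau\Lambda\sqrt\psi$, and with $\Gamma_i$ equal to the sample covariance in $E_i$ minus that in $E_*$. Then the bounds of Theorem \ref{thm:sparse}(a) and Corollary \ref{cor:effects} hold.
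\end{corollary}
See Appendix \ref{app:corollaries} for the proofs. Three environments suffice here, even if every pair of variables is confounded.

\textbf{Limitations.}
The logarithmic gap in Theorem \ref{thm:dense} for three environments remains open. Theorem \ref{thm:sparse} is sharp in the sample size for fixed accuracy, but its bounds do not match as joint functions of $s$ and $n$. We have not optimized the dependence on $\kappa$ or $\Lambda$. All guarantees are for one target at a time, and we do not claim simultaneous recovery of every parent set.

\begin{thebibliography}{99}
\small
\bibitem{bi} Y. Bi, Y. Guo, J. Cai, X. Li, Z. Li, and V. D. Calhoun. From quadratic to linear sample complexity in multi-environment independent component analysis. arXiv:2611.06228, 2026. Also circulated as \emph{Separation is a Riesz energy: How many environments does ICA need?}
\bibitem{clime} T. Cai, W. Liu, and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{J. Amer. Statist. Assoc.}, 2011.
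\bibitem{candes} E. Cand\`es and T. Tao. The Dantzig selector: Statistical estimation when $p$ is much larger than $n$. \emph{Ann. Statist.}, 2007.
\bibitem{cerjan} A. Cerjan, T. A. Loring, and F. Vides. Quadratic pseudospectrum for identifying localized states. \emph{J. Math. Phys.}, 2023.
\bibitem{fan} J. Fan, C. Fang, Y. Gu, and T. Zhang. Environment invariant linear least squares. \emph{Ann. Statist.}, 2024.
\bibitem{gamella} J. L. Gamella, A. Taeb, C. Heinze-Deml, and P. B\"uhlmann. Characterization and greedy learning of Gaussian structural causal models under unknown interventions. arXiv:2211.14897, 2022.
\bibitem{gao} M. Gao, W. M. Tai, and B. Aragam. Optimal estimation of Gaussian DAG models. In \emph{AISTATS}, 2022.
\bibitem{ghassami18} A. Ghassami, N. Kiyavash, B. Huang, and K. Zhang. Multi-domain causal structure learning in linear systems. In \emph{NeurIPS}, 2018.
\bibitem{ghassami17} A. Ghassami, S. Salehkaleybar, N. Kiyavash, and K. Zhang. Learning causal structures using regression invariance. In \emph{NIPS}, 2017.
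\bibitem{gu} Y. Gu, C. Fang, Y. Xu, Z. Guo, and J. Fan. Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. Preprint, 2025.
\bibitem{janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{lacoste} S. Lacoste-Julien. Convergence rate of Frank--Wolfe for non-convex objectives. arXiv:1607.00345, 2016.
\bibitem{montagna} F. Montagna. On the identifiability of causal graphs with the invariance principle. arXiv:2510.13583, 2025.
\bibitem{montagna26} F. Montagna and F. Locatello. Causal learning with the invariance principle. arXiv:2605.13589, 2026.
\bibitem{peters} J. Peters, P. B\"uhlmann, and N. Meinshausen. Causal inference by using invariant prediction: Identification and confidence intervals. \emph{J. R. Stat. Soc. B}, 2016.
\bibitem{pham} D.-T. Pham and J.-F. Cardoso. Blind separation of instantaneous mixtures of nonstationary sources. \emph{IEEE Trans. Signal Process.}, 2001.
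\bibitem{rigobon} R. Rigobon. Identification through heteroskedasticity. \emph{Rev. Econ. Stat.}, 2003.
\bibitem{rigollet} P. Rigollet and J.-C. H\"utter. \emph{High-Dimensional Statistics}. Lecture notes, 2023.
\bibitem{robins} J. M. Robins, R. Scheines, P. Spirtes, and L. Wasserman. Uniform consistency in causal inference. \emph{Biometrika}, 2003.
\bibitem{dantzig} D. Rothenh\"ausler, P. B\"uhlmann, and N. Meinshausen. Causal Dantzig: Fast inference in linear structural equation models with hidden variables under additive interventions. \emph{Ann. Statist.}, 2019.
\bibitem{backshift} D. Rothenh\"ausler, C. Heinze, J. Peters, and N. Meinshausen. backShift: Learning causal cyclic graphs from unknown shift interventions. In \emph{NIPS}, 2015.
\bibitem{simon} B. Simon and T. Wolff. Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians. \emph{Comm. Pure Appl. Math.}, 1986.
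\bibitem{spielman} D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{J. ACM}, 2004.
\bibitem{tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{uhler} C. Uhler, G. Raskutti, P. B\"uhlmann, and B. Yu. Geometry of the faithfulness assumption in causal inference. \emph{Ann. Statist.}, 2013.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:population}}
\label{app:population}

We introduce coordinates that are used in all the upper bounds. Let $W=D_0^{-1/2}(I-B)$ and $R_i=D_0^{-1}D_i$, so that $W\Sigma_iW^T=R_i$ and $R_0=I$. Write a vector $v$ as $v=\sigma_jW^Tc$. Then $w$ corresponds to $c=\ej$. Since $\ell=\sigma_jW\ej$,
\begin{equation}
v_j=\ell^Tc,\qquad v^T\Sigma_0v=\sigma_j^2\|c\|^2,\qquad \cL(v)=\|c-\ej\|^2,\qquad W\Sigma_iv=\sigma_jR_ic .
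\label{eq:coordinates}
\end{equation}
Let $a=W^{-T}\ej/\sigma_j$, that is, $a_k=A_{jk}\sigma_k/\sigma_j$. We have $\|a\|^2=[\Sigma_0]_{jj}/\sigma_j^2$ and $\|\ell\|^2=\sigma_j^2[\Sigma_0^{-1}]_{jj}$. Hence $\kappa_j=\|a\|^2\|\ell\|^2$.

By acyclicity, $a_j=1$, and no child of $X_j$ is one of its ancestors. Thus $\|\ell\|^2\le\kappa_j$, and $a_k\ell_k=0$ for all $k\ne j$. It follows that
\[
[\Sigma_i\Sigma_0^{-1}]_{jj}=\ej^TW^{-1}R_iW\ej=a^TR_i\ell=r_j^{(i)},
\]
which proves (a).

By \eqref{eq:coordinates}, the invariance constraints in \eqref{eq:population} say that $c_k=0$ whenever $\Delta_k>0$. Under the hypothesis of (b), this includes every child. The constraint $\ell^Tc=1$ then reads $c_j=1$, and the unique feasible vector of least norm is $\ej$. \qed

\section{Proof of Lemma \ref{lem:oracle}}
\label{app:oracle}

We use two standard facts. First, if $\hat\Sigma$ is the sample covariance of $n$ draws from $\mathcal N(0,\Sigma)$ in dimension $d$, then for $t\ge0$, with probability at least $1-2e^{-t}$,
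\begin{equation}
\|\hat\Sigma-\Sigma\|\le C\|\Sigma\|\big(\sqrt{(d+t)/n}+(d+t)/n\big),
\label{eq:concentration}
\end{equation}
where $C$ is absolute \cite[Sections 4.6--4.7]{vershynin}. Second, a polynomial $Y$ of degree at most eight in jointly Gaussian variables satisfies $(\E Y^2)^{1/2}\le C\,\E|Y|$ with an absolute constant \cite[Chapter 5]{janson}.

\textbf{Notation.}
The matrix $S_i=W\hat\Sigma_iW^T$ is the sample covariance of $n$ draws from $\mathcal N(0,R_i)$. Put
\[
\Xi_i=S_i-R_i,\qquad \theta=1+\max_{0\le i\le m}\|\Xi_i\|/\delta .
\]
By \eqref{eq:concentration} and $\delta\le1$, each moment of $\theta$ is bounded in terms of its order, $m$ and $\tau$. By Markov's inequality, the event $\mathcal A=\{\|\Xi_0\|\le1/2\}$ fails with probability at most $C\delta^2$.

Steps 1--3 are deterministic and take place on $\mathcal A$. There, $\xi\lesssim\zeta$ means $\xi\le C(\kappa_j\theta)^q\zeta$, where $C=C(m,\tau)$ and $q$ is absolute. Both may change from line to line. For instance, $\|S_0^{-1}\|\le2$ and $\|S_0^{-1}-I\|\lesssim\delta$.

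We have $\hat r^{(i)}=a^TS_iS_0^{-1}\ell$ and $r_j^{(i)}=a^TR_i\ell$. Therefore $\gamma_i=r_j^{(i)}-\hat r^{(i)}$ satisfies
\[
|\gamma_i|=|a^T(\Xi_i-R_i\Xi_0)S_0^{-1}\ell|\lesssim\delta .
\]
For $1\le i\le m$, define the symmetric matrices
\[
K_i=R_i-r_j^{(i)}I,\qquad Z_i=\Xi_i-r_j^{(i)}\Xi_0,\qquad \hat K_i=S_i-\hat r^{(i)}S_0=K_i+Z_i+\gamma_iS_0 .
\]
Stack them into $mp\times p$ matrices $K,Z,\hat K$. Then $K\ej=0$, $\|Z\|\lesssim\delta$ and $\|\hat K-K\|\lesssim\delta$. The matrix $T=K^TK+\delta^2I$ is diagonal, with entries $T_k=\Delta_k^2+\delta^2$. Define
\[
\|x\|_T^2=x^TTx,\qquad \|y\|_*^2=\sum_{k\ne j}y_k^2/T_k,\qquad \langle x,c\rangle=(\hat Kx)^T\hat Kc+\delta^2x^Tc .
\]
For a stacked vector, $\|\cdot\|_*^2$ is summed over the $m$ blocks. If $x_j=0$, then $|y^Tx|\le\|y\|_*\|x\|_T$. For every $x$, the bound on $\hat K-K$ gives
\begin{equation}
\delta\|x\|\le\|x\|_T,\qquad \|\hat Kx\|\lesssim\|x\|_T,\qquad \|x\|_T^2\lesssim\langle x,x\rangle .
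\label{eq:equivalence}
\end{equation}

\textbf{Step 1: The optimality condition.}
Write $\hat w=\sigma_jW^T\hat c$. Then $\hat c$ minimizes
\[
f(c)=\sum_{i=1}^mc^T\hat K_iS_0^{-1}\hat K_ic+\delta^2c^TS_0c\quad\text{subject to}\quad\ell^Tc=1 .
\]
Since $\ej$ is feasible and $K\ej=0$, the minimum $\mu=f(\hat c)$ satisfies $\mu\lesssim\delta^2$. On $\mathcal A$ we have $f(c)\ge\frac12\langle c,c\rangle$. Hence $\|\hat c\|\lesssim1$ and $\|\hat K\hat c\|\lesssim\delta$. The Lagrange condition is
\[
\sum_i\hat K_iS_0^{-1}\hat K_i\hat c+\delta^2S_0\hat c=\mu\ell .
\]
So, for every $x$ with $x_j=0$,
\[
\langle x,\hat c\rangle=\mu\ell^Tx+\sum_i(\hat K_ix)^T(I-S_0^{-1})\hat K_i\hat c-\delta^2x^T\Xi_0\hat c .
\]
By \eqref{eq:equivalence}, this gives
\begin{equation}
|\langle x,\hat c\rangle|\lesssim\delta^2(1+\|\ell\|_*)\|x\|_T .
\label{eq:step1}
\end{equation}

\textbf{Step 2: A comparison vector.}
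Put
\[
z=Z\ej,\qquad u=T^{-1}K^Tz,\qquad y=z-Ku,\qquad c^*=\ej-u .
\]
Then $u_j=0$ and $K^Ty=\delta^2u$. Let $z[k],y[k]\in\R^m$ collect the $k$th entries of the $m$ blocks, and let $d_k=r_k-r_j$. We have
\begin{equation}
u_k=d_k^Tz[k]/T_k,\qquad y[k]=(I-d_kd_k^T/T_k)\,z[k].
\label{eq:blocks}
\end{equation}
The last matrix is deterministic and has norm at most one. Hence
\[
\|u\|\le\|z\|_*,\qquad \|y\|_*\le\|z\|_*,\qquad \|y\|\le\|z\|\lesssim\delta .
\]
Next, $\hat K_ic^*=y_i+\gamma_i\ej+g_i$, where
\[
g_i=\gamma_i\Xi_0\ej-(\hat K_i-K_i)u,\qquad \|g_i\|\lesssim\delta^2+\delta\|z\|_* .
\]
For $x$ with $x_j=0$,
\begin{align*}
\sum_i(\hat K_ix)^Ty_i&=\delta^2x^Tu+x^TZ^Ty+\sum_i\gamma_i\,(x^Ty_i+x^T\Xi_0y_i),\\
\sum_i\gamma_i(\hat K_ix)^T\ej&=\sum_i(\gamma_i\,x^Tz_i+\gamma_i^2\,x^T\Xi_0\ej).
\end{align*}
In $\langle x,c^*\rangle$, the term $\delta^2x^Tu$ cancels against $\delta^2x^Tc^*=-\delta^2x^Tu$. The terms displayed with $\Xi_0$ are $\lesssim\delta^3\|x\|\le\delta^2\|x\|_T$. The terms $\gamma_ix^Ty_i$ and $\gamma_ix^Tz_i$ are $\lesssim\delta\|z\|_*\|x\|_T$. Adding the contribution of the $g_i$, we obtain
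\begin{equation}
|\langle x,c^*\rangle|\lesssim\big(\delta^2+\delta\|z\|_*+\|Z^Ty\|_*\big)\|x\|_T .
\label{eq:step2}
\end{equation}

\textbf{Step 3: The loss.}
Take $x=\hat c-\hat c_jc^*$, which has $x_j=0$. Combining \eqref{eq:equivalence}, \eqref{eq:step1}, \eqref{eq:step2} and $|\hat c_j|\lesssim1$ yields
\[
\delta\|x\|\le\|x\|_T\lesssim\delta^2+\delta^2\|\ell\|_*+\delta\|z\|_*+\|Z^Ty\|_* .
\]
Let $c'=\hat c-\hat c_j\ej=x-\hat c_ju$. The constraint gives $\hat c_j-1=-\ell^Tc'$. Since $c'_j=0$ and $\ell_j=1$,
\[
\cL(\hat w)=\|c'\|^2+(\ell^Tc')^2\le\|\ell\|^2\|c'\|^2 .
\]
Consequently, on $\mathcal A$,
\begin{equation}
\cL(\hat w)\lesssim Y:=\delta^2+\delta^2\|\ell\|_*^2+\|z\|_*^2+\delta^{-2}\|Z^Ty\|_*^2 .
\label{eq:Y}
\end{equation}

\textbf{Step 4: Expectations.}
Here $C=C(m,\tau)$. Every entry of every $\Xi_i$ has second moment at most $C/n$ and fourth moment at most $C/n^2$. Thus $\E\|z\|_*^2\le(C/n)\sum_{k\ne j}1/T_k$.

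Fix $k\ne j$. By \eqref{eq:blocks}, the entry $[Z^Ty]_k$ is a sum of at most $4m^2$ expressions
\[
\sum_{l=1}^p\pi_l\,[\Xi_i]_{kl}\,[\Xi_{i'}]_{lj},\qquad 0\le i,i'\le m,
\]
with deterministic coefficients $|\pi_l|\le\tau^2$. The term $l=j$ has second moment at most $C/n^2$.

For the other terms, put $t_l=\pi_l[\Xi_i]_{kl}$ for $l\ne j$, and $t_j=0$. Condition on all noise samples, in all environments, except those of $N_j$. This fixes $t$ and $t^TS_{i'}t$. The sum $\sum_{l\ne j}t_l[\Xi_{i'}]_{lj}$ is then centered Gaussian, with variance at most $\tau\,t^TS_{i'}t/n$. Its unconditional second moment is therefore at most
\[
\frac\tau n\big(\E\|S_{i'}\|^2\big)^{1/2}\big(\E\|t\|^4\big)^{1/2}\le\frac{Cp}{n^2}.
\]
It follows that $\delta^{-2}\E\|Z^Ty\|_*^2\le(C/n)\sum_{k\ne j}1/T_k$.

Since $T_k\le m\tau^2+1$ and $p\ge2$, we also have $\delta^2\le(C/n)\sum_{k\ne j}1/T_k$. Using $1/n=\delta^2/p$, we conclude that
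\[
\E Y+\mathbb P(\mathcal A^c)\le C\sum_{k\ne j}\Big(\frac1p+\ell_k^2\Big)\frac{\delta^2}{T_k}.
\]
The quantities $Z$, $z$ and $y$ do not involve $\hat r^{(i)}$, so $Y$ is a nonnegative polynomial of degree at most eight in the samples. The Cauchy--Schwarz inequality and the second standard fact give $\E[\theta^qY]\le C\,\E Y$. Together with \eqref{eq:Y}, this proves the lemma. \qed

\section{Proof of Lemma \ref{lem:lower}}
\label{app:lower}

Choose a set $J$ of $s-1$ indices other than $j$. Define $U$ by
\[
X_k=\beta U_j+U_k\quad(k\in J),\qquad X_k=U_k\quad(k\notin J),
\]
with $\beta>0$, and let $U$ be standard Gaussian in $E_0$. This fixes $\Sigma_0$, and $\kappa_j=1+(s-1)\beta^2\le2$. Apart from eigenvalues equal to one, the spectrum of $\Sigma_0$ is that of $\left(\begin{smallmatrix}1&b\\ b&1+b^2\end{smallmatrix}\right)$ with $b^2=(s-1)\beta^2\le1$. It therefore lies in $[1/3,3]$.

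For each $P\subseteq J$, order the variables with $P$ first, then $j$, then the rest. Regressing each variable on its predecessors gives an acyclic model with covariance $\Sigma_0$. Variables outside $J\cup\{j\}$ are isolated, so $|\MB|\le s$. Let $\one_P$ be the indicator vector of $P$. The equation and the noise of the target are
\[
w^P=\ej-\frac{\beta\one_P}{1+|P|\beta^2},\qquad N_j=\frac{U_j-\beta\sum_{k\in P}U_k}{1+|P|\beta^2}.
\]
Indeed, this residual is uncorrelated with $X_k$ for every $k\in P$. Thus $\sigma_j^2\le1$, and $N_j/\sigma_j=g_P^TU$ for the unit vector $g_P=(\ej-\beta\one_P)/\sqrt{1+|P|\beta^2}$.

Set $r_k=\one$ for $k\ne j$. The standardized noises are an orthogonal transformation of $U$. Hence in $E_i$ the covariance of $U$ is $I+(r_j^{(i)}-1)g_Pg_P^T$. For unit vectors $g,g'$ and $t>-1$, direct computation gives
\[
\mathrm{KL}\big(\mathcal N(0,I+tgg^T)\,\|\,\mathcal N(0,I+tg'g'^T)\big)=\frac{t^2}{2(1+t)}\big(1-(g^Tg')^2\big).
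\]
If $P'=P\cup\{k\}$ with $k\notin P$, then $1-(g_P^Tg_{P'})^2=\beta^2/(1+|P'|\beta^2)\le\beta^2$. So the divergence between the laws of all samples under $P$ and $P'$ is at most $n\tau\beta^2\|r_j-\one\|^2/2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

We finish with Assouad's argument \cite{tsybakov}. For uniformly random $P$, any estimate $\hat P\subseteq J$ misclassifies each $k\in J$ with probability at least $1/4$. Given $\hat w$, take $\hat P=\{k\in J:\hat w_k<-\beta/4\}$. For $k\in J$, the coefficient of $U_k$ in $(\hat w-w^P)^T\mathbf X$ is $\hat w_k-w_k^P$. Moreover, $w_k^P\le-\beta/2$ on $P$ and $w_k^P=0$ on $J\setminus P$. Since $\sigma_j^2\le1$ and $(s-1)\beta^2\le1$,
\[
\min\{\cL(\hat w),1\}\ge\beta^2|\hat P\triangle P|/16 .
\]
Taking expectations gives $(s-1)\beta^2/64$. \qed

\section{Proof of Lemma \ref{lem:stable}}
\label{app:stable}

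Sort the entries of a vector $v$ by magnitude and split them into blocks of $s$. The norms of the blocks add up to at most $\|v\|_\sharp$. Consequently,
\begin{equation}
|u^Tv|\le\|u\|_{(s)}\|v\|_\sharp,\qquad \|Mv\|_{(s)}\le\|M\|_{(s)}\|v\|_\sharp .
\label{eq:norms}
\end{equation}
An $s$-sparse vector satisfies $\|v\|_\sharp\le2\|v\|$ and $\|Mv\|_{(s)}\le\|M\|_{(s)}\|v\|$.

We have $\|w\|^2/\Lambda\le w^T\Sigma_0w=\sigma_j^2\le[\Sigma_0]_{jj}\le\Lambda$. This gives $\sigma_j^2\in[1/\Lambda,\Lambda]$ and $\|w\|\le\Lambda$. Also $\|\Sigma_i\|\le\tau\Lambda$ and $\|\ell\|^2\le\kappa_j\le\Lambda^2$. The rows of $W$ indexed by $\CH\cup\{j\}$ are supported on $\MB$.

\textbf{Stage 1.}
The vector $\omega=\Sigma_0^{-1}\ej=W^T\ell/\sigma_j$ is supported on $\MB$ and has norm at most $\Lambda$. It is therefore feasible. Put $h=\hat\omega-\omega$. From $\|\hat\omega\|_1\le\|\omega\|_1$ we get $\|h\|_1\le2\sqrt s\|h\|$, and so $\|h\|_\sharp\le3\|h\|$. Also $\|\Gamma_0h\|_{(s)}\le2\Lambda\epsilon$. By \eqref{eq:norms},
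\[
\|h\|^2/\Lambda\le h^T\Sigma_0h\le6\Lambda\epsilon\|h\|+9\epsilon\|h\|^2 .
\]
Since $9\epsilon\le1/(2\Lambda)$, it follows that $\|h\|\le12\Lambda^2\epsilon$ and $\|\hat\omega\|_\sharp\le4\Lambda$. Lemma \ref{lem:population}(a) now gives
\[
|\hat r^{(i)}-r_j^{(i)}|\le|\ej^T(\Gamma_i-\Sigma_i)\hat\omega|+|\ej^T\Sigma_ih|\le16\tau\Lambda^3\epsilon .
\]

\textbf{Stage 2.}
It follows that
\[
\|(\Gamma_i-\hat r^{(i)}\Gamma_0)-(\Sigma_i-r_j^{(i)}\Sigma_0)\|_{(s)}\le(1+\tau)\epsilon+16\tau\Lambda^3\epsilon(\Lambda+\epsilon)\le20\tau\Lambda^4\epsilon .
\]
Since $\Sigma_iw=r_j^{(i)}\Sigma_0w$ and $\|w\|_\sharp\le2\Lambda$, we have $w\in\mathcal C$. The same bound shows that $\|(\Sigma_i-r_j^{(i)}\Sigma_0)\hat w\|_{(s)}\le2\lambda$.

Write $\hat w=\sigma_jW^T\hat c$, and let $t$ be supported on $\CH$. Then $\nu=W^Tt$ is $s$-sparse, and $\|\nu\|^2\le\Lambda\nu^T\Sigma_0\nu=\Lambda\|t\|^2$. By \eqref{eq:coordinates},
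\[
\sigma_j\,t^T(R_i-r_j^{(i)}I)\hat c=\nu^T(\Sigma_i-r_j^{(i)}\Sigma_0)\hat w\le2\lambda\sqrt\Lambda\|t\| .
\]
Maximizing over $t$, squaring and summing over $i$ gives
\begin{equation}
\sum_{k\in\CH}\Delta_k^2\hat c_k^2\le4m\Lambda^2\lambda^2\le C\epsilon^2 .
\label{eq:children}
\end{equation}
The defining inequality of $\hat w$, applied to $v=w$, and \eqref{eq:norms} give
\[
\sigma_j^2(\|\hat c\|^2-\hat c_j)=\hat w^T\Sigma_0(\hat w-w)\le\epsilon+8\Lambda^2\epsilon .
\]
Since $\ell^T\hat c=1$, we conclude that
\begin{equation}
\cL(\hat w)=\|\hat c\|^2-2\hat c_j+1\le C\epsilon+1-\hat c_j=C\epsilon+\sum_{k\in\CH}\ell_k\hat c_k .
\label{eq:basic}
\end{equation}

\textbf{Two bounds on the last sum.}
Let $\eta=\epsilon^{2/3}$ and $G=\sum_{k\in\CH}\ell_k^2/(\Delta_k^2+\eta^2)$. By the Cauchy--Schwarz inequality and \eqref{eq:children}, the sum in \eqref{eq:basic} is at most
\[
\sqrt G\,\big(C\epsilon^2+\eta^2\cL(\hat w)\big)^{1/2}\le C\epsilon\sqrt G+\tfrac12\eta^2G+\tfrac12\cL(\hat w).
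\]
Hence
\[
\cL(\hat w)\le\bar\cL_1:=C(\epsilon+\epsilon\sqrt G+\eta^2G).
\]
By \eqref{eq:average} and $\Phi_m(\eta)\le\eta$, we have $\E G\le C/\eta$. So $\E\bar\cL_1\le C\epsilon^{2/3}$.

Alternatively, $\|\hat c\|^2=\hat w^T\Sigma_0\hat w/\sigma_j^2\le4\Lambda^4$. Together with \eqref{eq:children}, this gives $|\hat c_k|\le C\min\{1,\epsilon/\Delta_k\}$ for $k\in\CH$. Hence
\[
\cL(\hat w)\le\bar\cL_2:=C\epsilon+C\sum_{k\in\CH}|\ell_k|\min\{1,\epsilon/\Delta_k\}.
\]
Integration as in \eqref{eq:average} gives $\E\min\{1,\epsilon/\Delta_k\}\le C\epsilon\log(e/\epsilon)$. Moreover, $\sum_{k\in\CH}|\ell_k|\le\sqrt s\,\Lambda$. The lemma follows with $\bar\cL=\min\{\bar\cL_1,\bar\cL_2\}$.

\textbf{Computation for indefinite input.}
We use the Frank--Wolfe argument of \cite{lacoste}. Let $\varphi(v)=\frac12v^T\Gamma_0v$. By \eqref{eq:norms}, $|\varphi(v)|\le4\Lambda^3$ and $|\varphi(v-v')|\le16\Lambda^3$ for $v,v'\in\mathcal C$. If the current point $v$ does not solve Stage 2, a linear minimization finds $v'\in\mathcal C$ with $v^T\Gamma_0(v-v')>\epsilon$. Moving a fraction $\epsilon/(32\Lambda^3)$ of the way to $v'$ decreases $\varphi$ by at least $\epsilon^2/(64\Lambda^3)$. This can happen at most $512\Lambda^6/\epsilon^2$ times. \qed

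\section{Proof of Theorem \ref{thm:sparse}}
\label{app:sparse}

For (a), we may assume $\epsilon\le1/(18\Lambda)$, since otherwise the bound exceeds one for large $C$. The norm $\|\hat\Sigma_i-\Sigma_i\|_{(s)}$ is at most the largest operator norm of a principal submatrix of size $\min\{2s,p\}$. There are at most $(ep/s)^{2s}$ such submatrices. Apply \eqref{eq:concentration} to each, with $t=2s\log(ep/s)+\log n$. For every $r_j$, the input condition of Lemma \ref{lem:stable} then fails with probability at most $2(m+1)/n$. Thus the risk is at most $\E\bar\cL+2(m+1)/n$, which gives (a).

For (b), apply Lemma \ref{lem:lower} with $\beta^2=\min\{1/(s-1),1/(nm\tau^3)\}$. This gives the lower bound $c\min\{1,s/n\}$. If $m=1$, the choice $\beta^2=1/(s-1)$ gives $c\min\{1,\sqrt{s/n}\}$, as in Theorem \ref{thm:dense}.

It remains to obtain the factor $\log(ep/s)$ when $p/s$ exceeds a large absolute constant. This is the usual argument for sparse regression. Put $d=s-1$. The sparse Varshamov--Gilbert lemma \cite[Chapter 4]{rigollet} applies because $d\le(p-1)/8$. It provides $M$ subsets of size $d$ of the $p-1$ other indices, with pairwise symmetric differences of size at least $d/2$, and with
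\[
\log M\ge\frac d8\log\Big(1+\frac{p-1}{2d}\Big).
\]
We may assume $M\ge16$.

For each such set $P$, let $X_j=\beta\sum_{k\in P}X_k+N_j$ with $\sigma_j=1$, and let the other variables be independent, standard Gaussian and unchanged. If $d\beta^2\le1$, these models satisfy Assumption \ref{ass:sparse}. For every $r_j$, their pairwise divergences are at most $(m+1)n\tau d\beta^2$. This is at most $\frac14\log M$ if $\beta^2=c\min\{1/d,\log(ep/s)/n\}$ with $c$ small.

By Fano's inequality, any estimate of $P$ is then wrong with average probability at least $1/2$. In these models $\cL(v)=\|v-w\|^2$, and the true equations are at squared distance at least $d\beta^2/2$ from one another. Rounding an estimate to the nearest true equation shows that its risk is at least $d\beta^2/16$. \qed

\section{Proofs of Corollaries \ref{cor:effects} and \ref{cor:hidden}}
\label{app:corollaries}

We have $\|\hat w-w\|^2\le\Lambda\sigma_j^2\cL(\hat w)\le\Lambda^2\cL(\hat w)$. This proves the bound for direct effects. Thresholding is correct whenever $\cL(\hat w)<b^2/(4\Lambda^2)$, so the statement on parent sets follows from Markov's inequality.

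For total effects, $\Sigma_0w=\sigma_j^2A\ej$ and $A_{jj}=1$. Hence $A_{kj}=[\Sigma_0w]_k/[\Sigma_0w]_j$. The denominator is at least $1/\Lambda$, and $|A_{kj}|\le[\Sigma_0]_{kk}^{1/2}/\sigma_j\le\Lambda$. As in Appendix \ref{app:sparse}, we may assume $\epsilon\le1/(18\Lambda)$. When the input condition of Lemma \ref{lem:stable} holds, \eqref{eq:norms} and the Cauchy--Schwarz inequality give
\[
\|\Gamma_0\hat w-\Sigma_0w\|_\infty\le2\Lambda\epsilon+\Lambda\sqrt{\cL(\hat w)} .
\]
If the right side is at most $1/(2\Lambda)$, the ratios change by at most a constant multiple of it. Otherwise, clipping bounds the error by $2\Lambda$. In both cases,
\[
\max_k(\hat A_{kj}-A_{kj})^2\le C\min\{1,\epsilon^2+\cL(\hat w)\}.
\]
The input condition fails with probability at most $2(m+1)/n$. Taking expectations proves Corollary \ref{cor:effects}.

In the confounded model, let $\Sigma_*$ be the covariance in $E_*$. The covariance in $E_i$ is $\Sigma_*+\Sigma_i$, which has norm at most $2\tau\Lambda$. The concentration argument of Appendix \ref{app:sparse}, applied to all $m+2$ environments, gives
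\[
\max_i\|\Gamma_i-\Sigma_i\|_{(s)}\le3C_0\tau\Lambda\sqrt\psi
\]
with probability at least $1-2(m+2)/n$. Lemma \ref{lem:stable} and the inequalities above use nothing else about the input. This proves Corollary \ref{cor:hidden}. \qed

\end{document}
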